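# Peer-Grading from Similarity Scales Only by Reducing Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each student in a Massive Open Online Course grades a bounded number of peers and the true grades are independent, a constant fraction of the class is mis-graded. Shah et al. proved this, and showed that clustering similar submissions is one way around it. We ask whether similarity offers any other way.

We model similarity by an arbitrary totally positive (FKG) distribution on the true grades, with no restriction on the number, strength or order of the interactions. We prove that some adaptive peer-grading algorithm has vanishing error if and only if the entropy of the grades is sublinear in the class size. In that case one peer-grade per student is enough. If the interactions have bounded order, clustering succeeds whenever any algorithm does. Positive association alone does not imply this law.

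The proof rests on a new counting theorem: a submodular function has only subexponentially many deep local minima of low energy. In particular, a ferromagnet cannot be an error-correcting code of positive rate.

## INTRODUCTION

We study which kinds of dependence between submissions allow peer-grading to scale. Shah et al. [16] consider $d$ students, each of whom grades a constant number $k$ of submissions. With independent true grades, every algorithm makes $\Omega(d)$ mistakes. If a machine can sort the submissions into sufficiently few clusters of equal grade, then peer-grading one representative per cluster leaves $o(d)$ mistakes.

Much lies between these cases. A machine might report many overlapping relations: this essay resembles those five, these ten programs probably stand or fall together, this proof is at least as good as that one. Such relations can leave $\Omega(d)$ bits of uncertainty, so that the dimension drops by only a constant factor. Could they nevertheless remove the graders' errors? Parity checks do exactly this. A good code has linear entropy, and yet it is recovered from a constant number of noisy looks at each bit.

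We show that relations of similarity never have this effect. They make peer-grading scale only when they reduce the entropy to $o(d)$.

Earlier lower bounds for peer-grading and crowdsourcing [7, 9, 11, 16] take the true labels to be independent or unconstrained, and change one label at a time. That method extends to models in which each label is subject to interactions of bounded total strength. It fails for strong interactions, where changing a single label may be impossible.

Similarity models are standard in semi-supervised learning [2], and are the ferromagnets of statistical physics. Codes, in contrast, correspond to spin glasses [17]. Closest in spirit to our work are the results that the random-field Ising ferromagnet has no spin-glass phase [3, 12]. Those results control fluctuations of the overlap between two samples. They do not exclude codes, whose overlaps can also be concentrated. Work on sparse reconstruction [6] asks what can be learned from $o(d)$ spins, whereas our algorithms may inspect every spin many times. We know of no earlier lower bound on the error that assumes only total positivity and linear entropy.

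## A SCALING LAW FOR SIMILAR SUBMISSIONS

Let $X\subseteq[d]$ be the set of submissions whose true grade is 'pass', and let $\mu$ be its distribution. We identify sets with their indicator vectors. We call $\mu$ a *similarity model* if it is totally positive [5, 10], that is,

$$\mu(x\cup y)\,\mu(x\cap y)\ge\mu(x)\,\mu(y)\qquad\text{for all }x,y\subseteq[d].\tag{1}$$

The basic example combines auto-grader scores $a_i\in\mathbb R$ with similarity scores $J_{ij}\ge0$:

$$\mu(x)\propto\exp\Big(\sum_i a_ix_i-\sum_{i<j}J_{ij}\mathbf 1\{x_i\ne x_j\}\Big).\tag{2}$$

Condition (1) also covers exact clusters, rules of the form "if $i$ passes then $j$ passes", and rewards for unanimity within groups of any size. It is preserved under products of such factors and under summing out hidden variables [10].

Logarithms are natural. We write $H$ for entropy, $h$ for the binary entropy function, and $D_q=-\log\big(2\sqrt{q(1-q)}\big)$.

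**THEOREM 1.** *Let the true grades follow a similarity model $\mu$. Each of the $d$ students grades at most $k$ submissions. Independently of $X$ and of the other students, a student is imperfect with probability $\gamma\in(0,1]$ and perfect otherwise. An imperfect student errs independently on each grade with probability $q\in(0,\frac12)$. Instructors grade at most $\alpha d$ submissions, without error. The algorithm knows $\mu$ and all parameters, and may assign every grade adaptively. Let $\mathrm{err}$ be the expected fraction of students that it mis-grades.*

*(a) Suppose $H(X)\ge\delta d$, and let $0\le\alpha<\beta<\frac12$ with $h(\beta)<\delta$. Then every algorithm has*

$$\mathrm{err}\ \ge\ c\,\exp\Big(-\frac{\kappa k}{\beta-\alpha}\Big),$$

*where $c>0$ depends only on $\alpha,\beta,\delta$. Here $\kappa=\log\frac{1-q}{q}$ if $\gamma=1$, and $\kappa=\log\frac1{\gamma q^k}$ otherwise.*

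*(b) A non-adaptive algorithm with $k=1$ and no instructors has $\mathrm{err}\le H(X)/(dD_q)$.*

*Consequently, for any sequence of similarity models and $o(d)$ instructor grades, vanishing error is attainable with some fixed $k$ if and only if $H(X)=o(d)$.*

Part (a) is the main result. Part (b) is a standard minimum-complexity argument [1] and holds for every $\mu$. Together they show that there is no critical workload: if one peer-grade per student cannot give vanishing error, then no constant number can. A mixture of similarity models need not satisfy (1), but (a) can be applied after revealing the component to the algorithm.

**REMARK 1.** *For $\gamma=1$ and $\alpha=0$, the exponent in (a) has the right order in both $k$ and $\delta$. Split the class into totally ordered blocks of large size $L$, each with an independent uniform pass mark. Then $\delta=\log(L+1)/L$, and (a) applies with $\beta=1/(2L)$ to give $\mathrm{err}\ge ce^{-2\kappa kL}$. Noisy binary search finds a pass mark with failure probability $\varepsilon$ from $O(\log(L/\varepsilon))$ grades [4]. This gives $\mathrm{err}\le e^{-c'kL}$, with $c'>0$ depending only on $q$.*

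## WHY SIMILARITY CANNOT ACT AS A CODE

We now describe the structure behind Theorem 1. We then apply the theorem to clustering and featurization, the two methods proposed in [16].

### Droplets

A function $\Phi$ from sets to $[0,\infty]$ is *submodular* if $\Phi(x\cup y)+\Phi(x\cap y)\le\Phi(x)+\Phi(y)$. We call $\Phi(x)$ the energy of $x$. Condition (1) says that $-\log\mu$ is submodular.

For $x$ of finite energy, an *$(M,B)$-droplet* of $x$ is a nonempty set $D\subseteq x$ such that

$$|D|\le M\qquad\text{and}\qquad\Phi(x\setminus D)\le\Phi(x)+B.$$

When $\Phi=-\log\mu$, a droplet is a small group of passing students who could plausibly all have failed, with everyone else unchanged. A codeword of a code with large minimum distance has no droplets.

**THEOREM 2.** *For every $\delta\in(0,1)$ and $C\ge1$ there are $M=M(\delta)$ and $B=B(\delta,C)$ with the following property. Let $\Phi\ge0$ be submodular on the subsets of a set of at most $d$ elements. Then at most $e^{\delta d}$ sets $x$ satisfy $\Phi(x)\le Cd$ and have no $(M,B)$-droplet. Moreover, $M$ is bounded by a polynomial in $1/\delta$.*

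One droplet would not defeat an adaptive algorithm, which could concentrate its graders there. The next theorem supplies linearly many disjoint droplets.

**THEOREM 3.** *Let $\beta\in(0,\frac12)$ and $h(\beta)<\delta$. There are $M,B$, depending only on $\beta$ and $\delta$, with the following property. For every similarity model with $H(X)\ge\delta d$, and with $\Phi=-\log\mu$, the largest number of pairwise disjoint $(M,B)$-droplets of $X$ has expectation at least $\beta d$.*

The relation between $\beta$ and $\delta$ is sharp. If students pass independently with probability $\beta$, then $H(X)=h(\beta)d$, and only $\beta d$ students pass on average.

### Clustering

Low entropy does not by itself imply that any two students tend to have the same grade. For similarity models of bounded order, it does. We say that $\mu$ has *order $r$* if $\mu(x)\propto\exp(-\sum_a g_a(x))$, where each $g_a$ is real-valued, submodular, and depends on at most $r$ coordinates. Limits of such distributions are included, so hard constraints are allowed. Model (2) has order two.

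**THEOREM 4.** *Let $\mu$ have order $r$, and let $\eta\in(0,\frac12)$. The submissions can be partitioned into*

$$\Delta\le2+2(r+1)^2H(X)/\eta^2$$

*clusters, each with a representative, so that every submission differs in true grade from its representative with probability at most $3\eta$. Giving each cluster the majority of $\lfloor d/\Delta\rfloor$ peer-grades of its representative uses $k=1$ and achieves*

$$\mathrm{err}\le3\eta+e^{-\lfloor d/\Delta\rfloor D_q}.$$

Fix $r$, and suppose that some algorithm has vanishing error with fixed $k$ and $o(d)$ instructor grades. Theorem 1 gives $H(X)=o(d)$. Taking $\eta=((H(X)+1)/d)^{1/3}$ then shows that the clustering scheme of [16, Algorithm 1] has vanishing error too. The partition is built greedily from the pairwise marginals of $\mu$.

### Featurization

Total positivity implies *association*: any two increasing functions of the grades are nonnegatively correlated [5]. Association also holds whenever the grades are increasing functions of independent features, such as which of $n$ possible arguments are valid. This weaker property does not suffice for Theorem 1.

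**THEOREM 5.** *For every $q\in(0,\frac12)$ there are distributions with $H(X)=\Omega(d)$, in which each grade is an increasing function of common independent fair bits, such that one peer-grade per student suffices to grade the whole class correctly with probability tending to one.*

## CONCLUSIONS

Under any similarity model, peer-grading scales exactly when the grades have sublinear entropy. For interactions of bounded order, it scales exactly when clustering does. Dependence through shared features can escape this law, even when all correlations are nonnegative.

Theorems 1–3 need no bound on the order. We do not know whether Theorem 4 needs one. The constants $B$ and $c$ given by our proofs are poor, and their true dependence on $\delta$ is also open.

## APPENDIX: PROOFS

Theorem 1 uses Theorem 3, which uses Theorem 2. We often use the following consequence of submodularity and nonnegativity: the energy of a union or intersection of sets is at most the sum of their energies.

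**PROOF OF THEOREM 1.**

(a) The idea is that a typical droplet receives boundedly many grades, and so contributes a constant amount to the posterior entropy.

Choose $\beta'\in(\beta,\frac12)$ with $h(\beta')<\delta$, and take $M,B$ from Theorem 3 for $\beta'$. We may assume that the algorithm is deterministic. Let $T$ be its transcript, $L(x)=\Pr(T\mid X=x)$ the likelihood, and $\pi\propto\mu L$ the posterior.

Let $n(D)$ be the number of peer-grades given to submissions in $D$. If $D\subseteq X$ contains no submission graded by an instructor, then

$$L(X\setminus D)\ge e^{-\kappa n(D)}L(X).$$

Indeed, for $\gamma=1$ each affected grade changes $L$ by a factor of at least $q/(1-q)$. For $\gamma<1$, each student contributes to $L$ a factor in $[\gamma q^k,1]$, and at most $n(D)$ of these factors change.

Take a largest disjoint family of droplets of $X$, and discard those containing a submission graded by an instructor. Call the rest $D_1,\dots,D_R$. Then $\mathbb ER\ge(\beta'-\alpha)d$ and $\sum_a n(D_a)\le kd$. By submodularity, removing any $t$ of these droplets raises the energy by at most $tB$. Summing over all subfamilies gives

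$$1\ge\pi(X)\prod_{a=1}^R\big(1+e^{-B-\kappa n(D_a)}\big).$$

The function $\varphi(n)=\log(1+e^{-B-\kappa n})$ is positive, convex and decreasing. By Jensen's inequality,

$$H(X\mid T)=\mathbb E[-\log\pi(X)]\ \ge\ \mathbb E\sum_{a=1}^R\varphi(n(D_a))\ \ge\ (\beta'-\alpha)\,d\,\varphi\Big(\frac{k}{\beta'-\alpha}\Big).$$

Fano's inequality for each coordinate, with the concavity of $h$, gives $H(X\mid T)\le d\,h(\mathrm{err})$. Hence

$$h(\mathrm{err})\ge\tfrac12(\beta'-\alpha)\,e^{-B}\,e^{-\kappa k/(\beta'-\alpha)}.$$

Let $\theta=(\beta-\alpha)/(\beta'-\alpha)<1$. Since $h(t)\le C_\theta t^\theta$ on $[0,1]$ for a constant $C_\theta$, the claim follows.

(b) Have each submission graded once, each by a different student. The errors are then independent, with probability $\gamma q$. Output a set $\hat X$ maximizing $\mu(x)^2L(x)$. With $b=2\sqrt{\gamma q(1-\gamma q)}\le e^{-D_q}$,

$$\Pr(\hat X=x\mid X)\le\frac{\mu(x)}{\mu(X)}\,\mathbb E\Big[\sqrt{L(x)/L(X)}\,\Big|\,X\Big]=\frac{\mu(x)}{\mu(X)}\,b^{|x\triangle X|}.$$

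Thus $\mathbb E[b^{-|\hat X\triangle X|}\mid X]\le1/\mu(X)$. Taking logarithms and applying Jensen's inequality gives $D_q\,\mathbb E|\hat X\triangle X|\le H(X)$.

For the final assertion, suppose $H(X)\ne o(d)$. Then $H(X)\ge\delta d$ along a subsequence for some $\delta>0$. For large $d$ in that subsequence, (a) applies with $\alpha=\beta/2$. □

The next proof needs a lemma. A *$\rho$-random* set includes each element independently with probability $\rho$. The lemma uses Marton's sequential coupling [14]. The gap between its two densities makes the bound independent of the dimension.

**LEMMA 1.** *Let $\rho\in(0,\frac12)$. Suppose that a $\rho$-random set lies in $\mathcal A$ with probability at least $a>0$, and a $2\rho$-random set lies in $\mathcal B$ with probability at least $b>0$. Then some $Q\in\mathcal A$ and $Q'\in\mathcal B$ satisfy*

$$|Q\setminus Q'|\le\frac1{4\rho}\log\frac1{ab}.$$

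*Proof.* Draw $Q$ and $Q'$ from the two laws conditioned on $\mathcal A$ and $\mathcal B$. Reveal them one element at a time, using a common uniform variable at each step. Let $u_l,v_l$ be the conditional probabilities of including $l$. Given the past, $l\in Q\setminus Q'$ with probability $(u_l-v_l)_+$.

Apply $(t-\rho)_+\le t^2/(4\rho)$ with $t=(u_l-\rho)+(2\rho-v_l)$, and then Pinsker's inequality:

$$(u_l-v_l)_+\le\frac{(u_l-\rho)^2+(v_l-2\rho)^2}{2\rho}\le\frac{\mathrm{KL}(u_l\|\rho)+\mathrm{KL}(v_l\|2\rho)}{4\rho}.$$

By the chain rule, the expected divergences sum over $l$ to at most $\log\frac1a+\log\frac1b$. This bounds $\mathbb E|Q\setminus Q'|$, and some outcome is no larger than the mean. □

**PROOF OF THEOREM 2.**

Let $\mathcal F$ be a family of more than $e^{\delta d}$ sets, each of energy at most $Cd$. We find a member that has a droplet. The plan is to construct a set $V$ whose energy cannot be lowered much by adding a few elements, and a member $x$ for which $x\setminus V$ is small but nonempty. Submodularity then makes $x\setminus V$ a droplet.

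Define $\eta\in(0,\frac12)$ by $h(\eta)=\delta/4$, and put

$$\rho=\frac{\delta^2}{216},\qquad m=\Big\lceil\frac2\delta\log\frac1\rho\Big\rceil,\qquad N=\Big\lceil\frac{72m}{\delta^2}\log\frac1\rho\Big\rceil,\qquad s=1-\rho^{1/N}\le\frac{\delta^2}{72m},$$

$$p=\frac12\Big(\frac{\eta^m}2\Big)^N,\qquad\lambda=\frac{12(mN+1)C}{\delta^2p},\qquad M=\frac1{4\rho}\log\frac2p,\qquad B=\lambda M.$$

These choices make $M$ polynomially bounded in $1/\delta$.

*Step 1: A homogeneous subfamily.* We use the density-restoring restriction of [8]. Choose a largest set $T_0$ on which at least a fraction $e^{-\delta|T_0|/2}$ of $\mathcal F$ have the same trace. Let $\mathcal G$ consist of the members with that trace. Let $\Omega$ be the complement of $T_0$, and let $n=|\Omega|$. Since $2^n\ge|\mathcal G|>e^{\delta d/2}$, we have $n>\delta d/2$. By maximality, a uniform $Y\in\mathcal G$ satisfies

$$\Pr(Y\cap T=t)\le e^{-\delta|T|/2}\qquad\text{for all }t\subseteq T\subseteq\Omega.\tag{3}$$

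For $y\in\mathcal G$ and $S\subseteq\Omega$, let $\mathcal G(y,S)$ consist of the members of $\mathcal G$ that agree with $y$ on $S$. Say that $(y,S)$ *freezes* $i\in\Omega$ if the fraction of $\mathcal G(y,S)$ containing $i$ lies outside $[\eta,1-\eta]$.

Let $T$ be the set of frozen elements, and consider the trace on $T$ of a uniform member of $\mathcal G(y,S)$. Its entropy is at most $|T|h(\eta)=\delta|T|/4$. By (3), its entropy is at least $\delta|T|/2-\log(|\mathcal G|/|\mathcal G(y,S)|)$. Therefore

$$|T|\le\frac4\delta\log\frac{|\mathcal G|}{|\mathcal G(y,S)|}.$$

Over uniform $y$, the logarithm has mean $H(Y\cap S)\le|S|\log2$. So for any random $S$ independent of $Y$,

$$\mathbb E\,\#\{i:(Y,S)\text{ freezes }i\}\le3\,\mathbb E|S|/\delta.\tag{4}$$

*Step 2: Good elements.* Draw $Y^0,\dots,Y^m$ independently and uniformly from $\mathcal G$. Put $U=Y^1\cup\dots\cup Y^m$ and $Z=\Omega\setminus U$. By (3), $\mathbb E|Z|\le e^{-\delta m/2}n\le\rho n$.

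Given these sets, call $i\in\Omega$ *good* if the following hold.

- (i) $i\notin Y^0$.
- (ii) With probability at least $\frac12$ over a $2\rho$-random $Q'\subseteq\Omega$, the pair $(Y^0,Q'\cup Z)$ does not freeze $i$.
- (iii) With probability at least $\frac12$ over an $s$-random $S\subseteq\Omega$, none of $(Y^1,S),\dots,(Y^m,S)$ freezes $i$.

By (3), the expected number of elements satisfying (i) is at least $(1-e^{-\delta/2})n\ge\delta n/3$. By (4) and Markov's inequality, the expected number violating (ii) is at most $18\rho n/\delta=\delta n/12$. Likewise, the expected number violating (iii) is at most $6msn/\delta\le\delta n/12$.

We may therefore fix $Y^0,\dots,Y^m$ so that the set $G$ of good elements has $|G|\ge\delta n/6\ge\delta^2d/12$.

*Step 3: Covering a random set at low energy.* For $Q\subseteq\Omega$, let

$$W(Q)=Y^0\cup(U\setminus Q).$$

Let $V(Q)$ minimize $\Phi(V)+\lambda|V|$ over all $V\supseteq W(Q)$. The minimum is finite, because $Y^0\cup U$ is a candidate. We claim that some good $i$ satisfies

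$$\Pr\big(i\notin V(Q)\big)\ge p\qquad\text{for }\rho\text{-random }Q.\tag{5}$$

Generate $Q$ as $\Omega\setminus(S_1\cup\dots\cup S_N)$, where the $S_l$ are independent and $s$-random. Given these, draw $Y^{j,l}$ independently and uniformly from $\mathcal G(Y^j,S_l)$, for $1\le j\le m$ and $1\le l\le N$. Set

$$V'=Y^0\cup\bigcup_{j,l}Y^{j,l}.$$

Since $Y^{j,l}\supseteq Y^j\cap S_l$ and $U\cap T_0\subseteq Y^0$, we have $V'\supseteq W(Q)$. Also $\Phi(V')\le(mN+1)Cd$. By (i) and (iii), each good element lies outside $V'$ with probability at least $(\eta^m/2)^N=2p$.

Write $V=V(Q)$. The set $V\cap V'$ is a candidate in the minimization, so

$$\Phi(V)+\lambda|V|\le\Phi(V\cap V')+\lambda|V\cap V'|\le\Phi(V)+\Phi(V')+\lambda|V\cap V'|.$$

Hence $|V\setminus V'|\le\Phi(V')/\lambda\le p|G|$. It follows that $\mathbb E|G\setminus V|\ge2p|G|-p|G|$, which proves (5).

*Step 4: The droplet.* Fix $i$ as in (5), and apply Lemma 1 to

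$$\mathcal A=\{Q:i\notin V(Q)\},\qquad\mathcal B=\{Q':(Y^0,Q'\cup Z)\text{ does not freeze }i\}.$$

By (5) and (ii), we obtain $Q\in\mathcal A$ and $Q'\in\mathcal B$ with $|Q\setminus Q'|\le M$. Since $i$ is not frozen, some $x\in\mathcal G(Y^0,Q'\cup Z)$ contains $i$. Let $V=V(Q)$ and $D=x\setminus V$. Then $i\in D$.

Any $l\in D$ lies in $x$ and not in $Y^0$. These two sets agree on $T_0\cup Q'\cup Z$, so $l\in U$ and $l\notin Q'$. Since $U\setminus Q\subseteq V$, we also have $l\in Q$. Thus $D\subseteq Q\setminus Q'$, and $|D|\le M$.

Finally, submodularity and the minimality of $V$ give

$$\Phi(x\setminus D)-\Phi(x)=\Phi(x\cap V)-\Phi(x)\le\Phi(V)-\Phi(x\cup V)\le\lambda|D|\le B.\qquad\square$$

**PROOF OF THEOREM 3.**

We first show that any set meeting all droplets is large. We then intersect droplets to obtain disjoint ones.

Choose $\varepsilon>0$ with $\beta+\varepsilon\le\frac12$ and $h(\beta+\varepsilon)+2\varepsilon<\delta$. Choose $C\ge2$ with $h(1/C)+1/C\le\varepsilon$. Let $M,B_1$ be given by Theorem 2 for $(\varepsilon,C)$.

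For $x$ in the support of $\mu$, let $F(x)\subseteq x$ be a smallest set meeting every $(M,B_1)$-droplet of $x$. For a fixed $F$, the function $y\mapsto\Phi(y\cup F)$ is nonnegative and submodular on subsets of $[d]\setminus F$. If $F(x)=F$, then $x\setminus F$ has no $(M,B_1)$-droplet for this function. So at most $e^{\varepsilon d}$ sets $x$ have $F(x)=F$ and $\Phi(x)\le Cd$.

Since $\mathbb E\Phi(X)=H(X)\le d$, the event $\Phi(X)>Cd$ has probability at most $1/C$. Conditioning on its indicator and on $F(X)$ gives

$$\delta d\le H(X)\le h(1/C)+H(F(X))+d/C+\varepsilon d\le d\,h\big(\mathbb E|F(X)|/d\big)+2\varepsilon d.$$

Therefore

$$\mathbb E|F(X)|\ge(\beta+\varepsilon)d.\tag{6}$$

Now fix $x$, and let $\psi(D)=\Phi(x\setminus D)-\Phi(x)$ for $D\subseteq x$. This function is submodular, with $\psi(\emptyset)=0$ and $\psi\ge-\Phi(x)$.

Put $B_0=2M/\varepsilon$. Take a maximal disjoint family of sets $D$ with $|D|\le2M$ and $\psi(D)<-B_0$, and let $J(x)$ be its union. If the family has $t$ members, then $-\Phi(x)\le\psi(J(x))\le-tB_0$. Hence $|J(x)|\le\varepsilon\Phi(x)$, and

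$$\mathbb E|J(X)|\le\varepsilon d.\tag{7}$$

Let $\mathcal D$ be the family of $(M,B_1)$-droplets that avoid $J(x)$. If $D,D'\subseteq x\setminus J(x)$ have size at most $M$, maximality gives $\psi(D\cup D')\ge-B_0$, so

$$\psi(D\cap D')\le\psi(D)+\psi(D')+B_0.$$

Members of $\mathcal D$ have size at most $M$, so any nonempty intersection of them is an intersection of at most $M$ of them. It is therefore an $(M,B)$-droplet, with $B=M(B_0+B_1)$.

The minimal nonempty intersections are pairwise disjoint, and every member of $\mathcal D$ contains one. Adding one element of each to $J(x)$ gives a set that meets every $(M,B_1)$-droplet. So there are at least $|F(x)|-|J(x)|$ minimal intersections. The theorem follows from (6) and (7). □

**PROOF OF THEOREM 4.**

We show that a set of well-separated submissions can take every pattern of grades at low energy, and so must be small.

There are finitely many choices of partition and representatives, and the claimed inequalities are preserved under limits. We may therefore assume that $\mu\propto\exp(-\sum_a g_a)$ with every $g_a$ finite.

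*Making the terms nonnegative.* Let $x^*$ minimize $\sum_a g_a$. The Lovász extension of a submodular function is convex, depends linearly on the function, and has the same minimum over $[0,1]^d$ as the function has over sets [13]. Hence the extensions of the $g_a$ have subgradients $y^a$ at $x^*$ whose sum $y$ satisfies $y_i(x_i-x_i^*)\ge0$ for all $i$ and $x$. Each $y^a$ is supported on the coordinates of $g_a$.

Write $\Psi(x)=\sum_a(g_a(x)-g_a(x^*))$ as

$$\Psi(x)=\sum_a\big[g_a(x)-g_a(x^*)-\langle y^a,x-x^*\rangle\big]+\sum_i y_i(x_i-x_i^*).$$

Each term is nonnegative, submodular, and depends on at most $r$ coordinates. With $\mathcal Z=\sum_xe^{-\Psi(x)}\ge1$,

$$H(X)=\log\mathcal Z+\mathbb E\Psi(X).\tag{8}$$

*Separated sets are small.* Adjoin a submission $\top$ that always passes and a submission $\bot$ that always fails. The function $\sigma(i,j)=\Pr(i\in X,\ j\notin X)$ satisfies the triangle inequality. Let $p_i=\Pr(i\in X)$. Call $I\subseteq[d]$ *separated* if $p_i\in[\eta,1-\eta]$ for all $i\in I$, and $\sigma(i,j)\ge\eta$ for all distinct $i,j\in I$.

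Let $I$ be separated and $A\subseteq I$. We round a Lipschitz extension of McShane's type [15]. Draw $t$ uniformly from $(0,\eta)$, and set

$$K=\Big\{j:\min_{i\in A\cup\{\top\}}\sigma(i,j)<t\Big\}.$$

Then $K\cap I=A$, $\top\in K$ and $\bot\notin K$. By the triangle inequality, $\Pr(j\in K,\ l\notin K)\le\sigma(j,l)/\eta$.

Consider one term $f$ of $\Psi$, depending on the coordinates in $S$. For distinct $j\in S\cup\{\top\}$ and $l\in S\cup\{\bot\}$, let $x^{jl}$ minimize $f$ among sets that contain $j$ and not $l$. Then $f(x^{jl})\le\mathbb Ef(X)/\sigma(j,l)$. With $j,l$ in these ranges, $K$ agrees on $S$ with

$$\bigcup_{j\in K}\ \bigcap_{l\notin K}x^{jl}.$$

Hence $f(K)\le\sum_{j\in K,\,l\notin K}f(x^{jl})$. Averaging over $t$ gives $\mathbb Ef(K)\le(r+1)^2\,\mathbb Ef(X)/\eta$.

Summing over the terms, every $A\subseteq I$ is the trace of a set with $\Psi\le(r+1)^2\,\mathbb E\Psi(X)/\eta$. These $2^{|I|}$ sets all contribute to $\mathcal Z$. By (8),

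$$|I|\log2\le\log\mathcal Z+\frac{(r+1)^2}{\eta}\,\mathbb E\Psi(X)\le\frac{(r+1)^2}{\eta}H(X).\tag{9}$$

*The partition.* Put the submissions with $p_i<\eta$ in one cluster, and those with $p_i>1-\eta$ in another. Any two members of either cluster disagree with probability at most $2\eta$.

Divide the remaining submissions into at most $1/\eta$ groups, within each of which $p_i$ varies by at most $\eta$. In each group, take a maximal separated set as the representatives. Every other member $j$ of the group has a representative $i$ with $\min(\sigma(i,j),\sigma(j,i))<\eta$. Since $\sigma(i,j)-\sigma(j,i)=p_i-p_j$, the two disagree with probability at most $3\eta$. Assign $j$ to the cluster of $i$.

Inequality (9) gives the bound on $\Delta$. By the Chernoff bound, each majority is wrong or tied with probability at most $e^{-\lfloor d/\Delta\rfloor D_q}$. □

**PROOF OF THEOREM 5.**

We use random coding with monotone formulas. Let $n=\lfloor d/K\rfloor$ for a constant $K$ chosen below, and let $w=\lceil\log n\rceil$. Let $Z$ be a uniform subset of $[n]$. The first $n$ grades are the bits of $Z$.

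For each other submission, independently draw $2^w$ lists, each consisting of $w$ independent uniform elements of $[n]$. That submission passes if one of its lists lies inside $Z$. For every choice of the lists, the grades are increasing functions of $Z$, and $H(X)=n\log2$.

With probability $1-o(1)$, the density of $Z$ is within $n^{-1/3}$ of $\frac12$. Fix such a value $z$, with density $p$, so that $2^wp^w=1+o(1)$. Fix $z'$ at Hamming distance $t\ge1$ from $z$. Let $u$ be the larger of these two sets in cardinality, and $v$ the other. Then $|v|\le pn\le|u|$ and $|u\setminus v|\ge t/2$.

For a given submission, no list lies in $v$ with probability at least $(1-p^w)^{2^w}=e^{-1}+o(1)$. Conditionally on this, each list independently lies in $u$ with probability at least $p^w(1-e^{-tw/(2n)})$. So for large $n$, the grade differs under $z$ and $z'$ with probability at least $c_0\min(1,tw/n)$, where $c_0>0$ is absolute.

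Grade each submission once, and estimate $Z$ by maximum likelihood. As in Theorem 1(b), each differing grade contributes a factor of at most $e^{-D_q}$ to the bound on the probability that $z'$ is at least as likely as $z$. Choose $K$ so that $c_0(1-e^{-D_q})(K-1)\ge3$. Averaged over the lists, that probability is then at most $e^{-3\min(n,\,t\log n)}$.

There are at most $e^{\min(n,\,t\log n)}$ sets at distance $t$ from $z$. Summing over $t$ bounds the failure probability by $1/n$. Hence some fixed choice of the lists has overall failure probability $o(1)$. Recovering $Z$ recovers every grade. □
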